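# EXACT LEARNING RATES AND SATURATION OF SOFT LARGE MARGIN UNIFIED MACHINES

Claude

*Autonomous unpublished manuscript*

**Abstract** The known learning rates of large margin unified machines (LUMs) improve continuously with the tail exponent $q$ of the loss. We determine the true rates of the soft machines ($p=0$) when the conditional probability is smooth and crosses $1/2$ transversally. The sample may be β-mixing with drifting marginals. For Sobolev kernels on the $d$-dimensional torus we expand the excess misclassification error with explicit constants. For every finite $q$, the best rate below the interpolation scale is generically $m^{-6/(6+d)}$, however high the order of the kernel. This barrier disappears at $q=\infty$. For infinitely smooth kernels the gap is much wider. With the periodic Gaussian kernel on the circle, there is an analytic distribution on which every finite $q$ and every power-law regularization give the exact order $(\log m)^{-3}$, while $q=\infty$ attains $m^{-1+o(1)}$.

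**Keywords** Large margin unified machines, saturation, β-mixing sequence, equivalent kernel, reproducing kernel Hilbert spaces.

**MSC(2010)** 68Q32, 62G20, 41A40.

## 1. Introduction

Learning rates for a classifier are usually obtained by bounding a convex risk and then applying a comparison theorem. Such bounds depend on the parameters of the loss, but they cannot tell whether the classifier itself depends on these parameters in the same way.

The LUM losses of Liu, Zhang and Wu [11] have two parameters. The parameter $p$ leads from soft classification ($p=0$) to the support vector machine ($p=\infty$), and $q$ is the decay exponent of the tail. Benabid, Fan and Xiang [2] proved comparison theorems for this family, and Fan and Xiang [7] derived learning rates for i.i.d. samples. Benabid, Su and Xiang [3] treated β-mixing samples with drifting marginals. Their exponents increase continuously with $q$, because the estimator is projected onto $[-M,M]$ at a cost $M^{-q}$. All these results are upper bounds.

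We work in the sampling model of [3]. Let $X=(\mathbb R/2\pi\mathbb Z)^d$, which can be viewed as a compact subset of $\mathbb R^{2d}$, and let $P$ be a probability measure on $Z=X\times\{-1,1\}$. Write
$$\eta(x)=P(y=1|x),\qquad \ell=\log\frac{\eta}{1-\eta}.$$
The misclassification error is $\mathcal R(\mathcal C)=P\{\mathcal C(x)\ne y\}$, and the Bayes rule is $f_c=\operatorname{sgn}(\ell)$.

**Definition 1.1.** For $0<q\le\infty$, the soft LUM loss is
$$V(t)=\begin{cases}(1+t/q)^{-q},&t\ge0,\\ 1-t,&t<0.\end{cases}$$
For $q=\infty$ the first line means $e^{-t}$, which gives the hybrid of SVM and AdaBoost.

Given a Mercer kernel $K$ and a sample $\mathbf z=\{z_t\}_{t=1}^m=\{(x_t,y_t)\}_{t=1}^m$, the estimator is
$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{t=1}^mV(y_tf(x_t))+\lambda\|f\|_K^2\Big\}.\tag{1.1}$$
Put $\kappa=1/(q+1)$ and $a=1-\kappa$. The minimizer of the $V$-risk is $f^*=\ell$ for $q=\infty$, and otherwise
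$$f^*=\operatorname{sgn}(\ell)\,q\,(e^{\kappa|\ell|}-1)=a\ell+\frac{a\kappa}{2}\,\ell|\ell|+\cdots.\tag{1.2}$$

The purpose of this paper is to answer the following question. *Does $q$ affect the classification rate when $\eta$ is smooth and stays away from $0$ and $1$, so that the target is bounded and no projection is needed?* For finite $q$, the second derivative of (1.2) jumps on the decision boundary. The singular term is odd, so one might expect that smoothing leaves the zero set in place. We show that this cancellation gains exactly one order. At bandwidth $h$ the fitted function has bias of order $h^2$, and its zero set moves by order $h^3/(q+1)$. The optimal exponent is therefore the same for all finite $q$ and jumps at $q=\infty$.

This effect differs from the saturation of kernel ridge regression [10], which a smoother kernel removes. Sharp rates for other kernel classifiers are studied in [6, 9], and [4] obtains fast SVM rates without a comparison theorem. Our method borrows the equivalent kernel of Silverman [15] and Nychka [12], the linearization of penalized estimators in [5, 14], and the reduction of excess risk to a boundary integral in [8, 13]. The linearization results in [5, 14] assume a smooth criterion, whereas our leading term is created by its lack of smoothness.

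## 2. Notations and main results

The following two assumptions hold throughout.

**Assumption 2.1.** *The marginal $P_X$ has a positive $C^\infty$ density $\rho$, and $\ell\in C^\infty(X)$. The set $\Sigma=\{\ell=0\}$ is nonempty, and $\nabla\ell\neq0$ on $\Sigma$.*

**Assumption 2.2** ([3, 16]). *The law $P^{(t)}$ of $z_t$ has conditional distribution $P(y|x)$. For some $C>0$, $0<s\le1$ and $0<\omega<1$,*
$$\Big|\int f\,dP_X^{(t)}-\int f\,dP_X\Big|\le C\omega^t\|f\|_{C^s(X)},\qquad f\in C^s(X),\ t\ge1.\tag{2.1}$$

**Definition 2.1.** Let $\mathcal F_i^j$ be generated by $z_i,\dots,z_j$, and let
$$\beta(k)=\sup_j\mathbb E\sup_{A\in\mathcal F_{j+k}^\infty}|\operatorname{Prob}(A|\mathcal F_1^j)-\operatorname{Prob}(A)|.$$
The sample is **exponentially β-mixing** if $\beta(k)\le\beta_0\exp(-\beta_1k^\vartheta)$ for some $\beta_0,\beta_1,\vartheta>0$. It satisfies the **pair condition** if
$$\operatorname{Law}(x_t,x_{t'})\le C\,P_X^{(t)}\otimes P_X^{(t')}\qquad\text{for all }t\ne t'.\tag{2.2}$$

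Independent samples satisfy both conditions. We use kernels
$$K(x,x')=(2\pi)^{-d}\sum_{k\in\mathbb Z^d}\mu_ke^{ik\cdot(x-x')},\qquad \mu_k=\mu_{-k}>0,$$
and we study
$$e_m=\mathbb E\,\mathcal R(\operatorname{sgn}(f_{\mathbf z,\lambda}))-\mathcal R(f_c).$$

We begin with $C^\infty$ kernels on the circle. Let $N(\lambda)=\max\{k\ge0:\mu_k\ge\lambda\}$.

**Theorem 2.1.** *Let $d=1$, let $P_X$ be uniform, and let $\sum_k\beta(k)<\infty$. Suppose that $K\in C^\infty$, that $\mu_k$ is nonincreasing for $k\ge0$, and that $k^4\mu_k$ is nonincreasing for large $k$. Take $\lambda=m^{-\alpha}$ with any $\alpha>0$.*

*(i) If $q<\infty$, then $e_m=O(N(\lambda)^{-6})$.*

*(ii) Let $q<\infty$, and let $\ell_0$ be a smooth function with simple zeros such that*
$$\sum_{x:\,\ell_0(x)=0}\ell_0'(x)^3\,\ell_0''(x)\ne0.\tag{2.3}$$
*There is $\gamma_0>0$, depending only on $\ell_0$ and $q$, such that for $\ell=\gamma\ell_0$ with $0<\gamma\le\gamma_0$,*
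$$e_m\asymp N(\lambda)^{-6}.$$
*In particular $e_m$ decays more slowly than every power of $m$.*

*(iii) The constant $\gamma_0$ in (ii) can be chosen independently of $q\in(0,\infty)$.*

*(iv) If $q=\infty$ and $\ell$ is a trigonometric polynomial, then $e_m\le m^{-\min\{2\alpha,1\}+o(1)}$.*

The function $\ell_0(x)=\sin x\,(1+\frac12\sin2x)$ satisfies (2.3) and is a trigonometric polynomial. For the periodic Gaussian kernel $\mu_k=e^{-ck^2}$, a single small multiple of $\ell_0$ therefore gives $e_m\asymp(\log m)^{-3}$ for all finite $q$ and all $\alpha$. It gives $e_m\le m^{-1+o(1)}$ for $q=\infty$ and $\alpha\ge1/2$.

Theorem 2.1 of [3] obtains a polynomial rate with the same type of kernel and regularization. There is no conflict. That theorem assumes a regularization error $O(\lambda)$, which here would force $f^*\in\mathcal H_K$, while (1.2) is not in $C^2$.

We now turn to general $d$ and $\rho$. Fix an integer $\sigma>d/2+1$ and take the Sobolev kernel
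$$\mu_k=(1+|k|^{2\sigma})^{-1}.\tag{2.4}$$
Let $\Omega$ be the function on $\mathbb R^d$ with $\int\Omega(z)e^{-i\zeta\cdot z}dz=(1+|\zeta|^{2\sigma})^{-1}$. Define the bandwidth $h=(4a\lambda)^{1/(2\sigma)}$. On $\Sigma$, with unit normal $n=\nabla\ell/|\nabla\ell|$, put
$$\Gamma=\Delta\ell+n^{\top}(\nabla^2\ell)\,n+\Big(1-\frac3{2\sigma}\Big)\nabla\ell\cdot\nabla\log\rho .$$
Let $dS$ be surface measure, or counting measure if $d=1$, and set
$$c_\sigma=\frac{3}{4\sigma\sin\frac{3\pi}{2\sigma}},\qquad \mathsf B=c_\sigma^2\int_\Sigma\rho^{1-3/\sigma}|\nabla\ell|\,\Gamma^2\,dS,\qquad \mathsf V=\|\Omega\|_{L^2}^2\int_\Sigma\frac{\rho^{d/(2\sigma)}}{|\nabla\ell|}\,dS.$$

**Theorem 2.2.** *Let $0<q<\infty$ and let $K$ be given by (2.4). Suppose that the sample is exponentially β-mixing and satisfies (2.2). Take $\lambda=\lambda_0m^{-\alpha}$ with $\lambda_0>0$.*

*(i) If $0<\alpha<2\sigma/(d+2)$, then*
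$$e_m=\frac{\mathsf B\,h^6}{(q+1)^2}+\frac{\mathsf V}{mh^d}+o\Big(h^6+\frac1{mh^d}\Big).\tag{2.5}$$

*(ii) If $\Gamma$ does not vanish identically on $\Sigma$, then for all $0<\alpha<2\sigma/d$,*
$$e_m=m^{-\min\{3\alpha/\sigma,\ 1-\alpha d/(2\sigma)\}+o(1)}.$$
*The best exponent in this range is attained only at $\alpha=2\sigma/(6+d)$. With the best $\lambda_0$,*
$$e_m\sim\frac{6+d}{6}\Big(\frac{6\mathsf B}{d\,(q+1)^2}\Big)^{\frac d{6+d}}\Big(\frac{\mathsf V}{m}\Big)^{\frac6{6+d}}.\tag{2.6}$$

The condition $\Gamma\not\equiv0$ is generic. For instance, $\Gamma=\pm4$ when $\rho$ is constant and $\ell(x)=\ell_0(x_1)$ with the function $\ell_0$ above.

Under Assumption 2.1 the Tsybakov exponent is one. The results of [3] for $p=0$ then require $q>1/2$ and give exponents below $1/3$. By (2.6) the true exponent for $d=1$ is $6/7$, for every $q>0$.

**Theorem 2.3.** *Let $K$ be given by (2.4), let the sample be exponentially β-mixing, and take $\lambda=\lambda_0m^{-\alpha}$ with $0<\alpha<2\sigma/(d+2)$. Put $L_m=1$ if (2.2) holds and $L_m=(\log m)^{1/\vartheta}$ otherwise. Then*
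$$e_m=O\Big(h^6+\frac{L_m}{mh^d}\Big)\ \text{ if }q<\infty,\qquad e_m=O\Big(h^{4\sigma}+\frac{L_m}{mh^d}\Big)\ \text{ if }q=\infty.$$
*In particular, $q=\infty$ and $\alpha=2\sigma/(4\sigma+d)$ give $e_m=O(L_m\,m^{-4\sigma/(4\sigma+d)})$.*

The last exponent always exceeds $6/(6+d)$. It tends to one as $\sigma\to\infty$, in agreement with the plug-in rates of [1]. Thus the barrier (2.6) is caused by the loss.

We make no claim about $p>0$, or about $\alpha\ge2\sigma/d$, where the bandwidth reaches the spacing of the sample points.

## 3. Error analysis

Below, $m$ is large, and $C,c>0$ denote constants independent of $m$ and of points in $X$. We write $\|\cdot\|$ for the supremum norm and $Q[F]=\int F\,dQ$. The empirical measure is $P_{\mathbf z}$, and $\nu=P_{\mathbf z}-P$. Functions on $X$ are identified with periodic functions on $\mathbb R^d$.

The following formula, of the type used in [8, 13], replaces the comparison theorem.

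**Lemma 3.1.** *Uniformly in $f$ as $\|f-f^*\|_{C^1}\to0$,*
$$\mathcal R(\operatorname{sgn}(f))-\mathcal R(f_c)=\frac{1+o(1)}{4a^2}\int_\Sigma\frac{\rho f^2}{|\nabla\ell|}\,dS.$$

**Proof.** The left side is the integral of $|2\eta-1|\rho$ over the set where $f$ and $\ell$ have different signs. This set lies in a tube of radius $C\|f-f^*\|$ around $\Sigma$. Use coordinates $x+tn(x)$, $x\in\Sigma$, in this tube. The Jacobian is $1+o(1)$, and
$$\partial_tf=(1+o(1))\,a|\nabla\ell(x)|,\qquad |2\eta-1|\rho=(1+o(1))\,\rho(x)|\nabla\ell(x)|\,|t|/2 .$$
On each normal, the signs therefore differ on an interval with endpoint $0$ and length $(1+o(1))|f(x)|/(a|\nabla\ell(x)|)$. Integration gives the formula. □

### 3.1. Error decomposition

Let $\psi=-V'$. Thus $\psi(t)=1$ for $t\le0$, and $\psi'=-\psi^{1+\kappa}/a$ for $t>0$. For a probability measure $Q$ on $Z$, the minimizer $f$ of $J_Q(f)=Q[V(yf)]+\lambda\|f\|_K^2$ satisfies
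$$2\lambda\langle f,g\rangle_K=Q[y\psi(yf)g],\qquad g\in\mathcal H_K.\tag{3.1}$$
By strong convexity, the minimizer depends continuously on $Q$, from total variation to $\mathcal H_K$.

Let $f_\lambda$ minimize $J_P$. We decompose
$$f_{\mathbf z,\lambda}-f^*=u+(f_{\mathbf z,\lambda}-f_\lambda),\qquad u=f_\lambda-f^*.$$
The term $u$ is the **regularization bias**. The second term contains the **drift error** and the **sample error**. Define
$$\Phi(x,t)=\rho(x)\{(1-\eta(x))\psi(-t)-\eta(x)\psi(t)\},\qquad H=\frac{\rho}{a}\,\frac{e^{-\kappa|\ell|}}{1+e^{|\ell|}},$$
and write $\Phi(f)$ for $\Phi(\cdot,f(\cdot))$. Then $P[y\psi(yf)g]=-\int\Phi(f)g$ and $\Phi(f^*)=0$. The function $H$ is positive and Lipschitz, and $H=\rho/(2a)$ on $\Sigma$.

**Lemma 3.2.** *For $t\neq0$, the derivative $\partial_t\Phi$ is bounded, and it is bounded away from zero on bounded ranges of $t$. For all functions $g_1,g_2$, pointwise,*
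$$|\Phi(f^*+g_1)-\Phi(f^*+g_2)-H(g_1-g_2)|\le C(|g_1|+|g_2|)\,|g_1-g_2|.\tag{3.2}$$

**Proof.** We have $\partial_t\Phi=\rho\eta\,\psi(t)^{1+\kappa}/a$ for $t>0$, and $\partial_t\Phi=\rho(1-\eta)\psi(-t)^{1+\kappa}/a$ for $t<0$. This proves the first assertion, and shows that $\partial_t\Phi(x,f^*(x))=H(x)$ off $\Sigma$.

For (3.2) it suffices to show that $|\partial_t\Phi-H|\le C|t-f^*|$. This is clear when $tf^*>0$. Otherwise $|t|+a|\ell|\le|t-f^*|$, and both $\partial_t\Phi$ and $H$ lie within $C(|t|+|\ell|)$ of $\rho/(2a)$. □

From here to the end of Section 3.4, the kernel is (2.4), the sample is exponentially β-mixing, and $0<\alpha<2\sigma/d$. Hence both $h$ and
$$\epsilon=(mh^d)^{-1/2}$$
decay like powers of $m$.

Since $2\sigma>d+2$, we have $\mathcal H_K\subset C^1$. For the same reason $\Omega$ is $C^2$, and its derivatives of order at most two decay faster than every power. It is radial, its integral is one, and its moments of orders $1,\dots,2\sigma-1$ vanish.

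Let $W_{b,x}$ be the periodization of $b^{-d}\Omega((\cdot-x)/b)$. It belongs to $\mathcal H_K$ and solves $(1+b^{2\sigma}(-\Delta)^\sigma)W_{b,x}=\delta_x$. Taking $g=W_{b,x}$ in (3.1) gives the exact identity
$$\frac{2\lambda}{b^{2\sigma}}\Big(f(x)-\int fW_{b,x}\Big)+2\lambda\int fW_{b,x}=Q[y\psi(yf)W_{b,x}].\tag{3.3}$$
We use it with $b=h$, for which the first coefficient is $1/(2a)$. We also use it with
$$b=h_x:=(2\lambda/H(x))^{1/(2\sigma)},$$
for which that coefficient is $H(x)$. On $\Sigma$ we have $h_x=h\rho(x)^{-1/(2\sigma)}$.

Put $W_x=W_{h_x,x}$. Each of the functions $W=W_x$ and $W=h\,\partial_{x_j}W_{h,x}$ satisfies
$$|W(x')|+h|\nabla W(x')|\le Ch^{-d}(1+\operatorname{dist}(x,x')/h)^{-d-1}.\tag{3.4}$$
Finally, define
$$B(x)=\int f^*W_x-f^*(x),\qquad Tg(x)=\int\Big(1-\frac{H}{H(x)}\Big)g\,W_x .$$
Since $H$ is Lipschitz, $\|Tg\|\le Ch\|g\|$.

### 3.2. Bounds on regularization bias

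**Proposition 3.1.** *We have $\|u\|+h\|\nabla u\|\le Ch^2$. If $q=\infty$, then $\|u\|\le C\lambda$. If $q<\infty$, then uniformly for $x\in\Sigma$,*
$$u(x)=-2c_\sigma a\kappa\,|\nabla\ell(x)|\,\Gamma(x)\,h_x^3+O(h^4).\tag{3.5}$$

**Proof.** *Step 1: uniform bounds.* By (3.3) with $b=h_x$, and by (3.2),
$$u=B+Tu+O(\|u\|^2+\lambda).\tag{3.6}$$
The gradient of $f^*$ is Lipschitz, so $\|B\|\le Ch^2$. Hence $\|u\|\le C(h^2+\|u\|^2)$.

This inequality holds with the same constant when $\ell$ is replaced by $\tau\ell$, $0\le\tau\le1$, because it does not use transversality. The corresponding $\|u\|$ is continuous in $\tau$ and vanishes at $\tau=0$. For small $h$ it cannot take the value $2Ch^2$. Thus $\|u\|\le2Ch^2$.

Returning to (3.6) and using $\lambda\le Ch^4$, we obtain
$$\|u\|\le C(\|B\|+\lambda),\qquad u=B+TB+O(h^4).\tag{3.7}$$
If $q=\infty$, then $f^*$ is smooth and the vanishing moments give $\|B\|\le C\lambda$.

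For the gradient, (3.3) with $b=h$ reads
$$u(x)=\Big(\int f^*W_{h,x}-f^*(x)\Big)+\int\big(u-4a\lambda f_\lambda-2a\Phi(f_\lambda)\big)W_{h,x}.$$
The first term has gradient $O(h)$. The second is the smoothing of a function of size $O(h^2)$, so its gradient is also $O(h)$.

*Step 2: the term $B$.* Let $q<\infty$ and fix $x\in\Sigma$. Choose orthonormal coordinates whose first axis is $n(x)$. Put $G=|\nabla\ell(x)|$, $A=\nabla^2\ell(x)$ and $\chi(t)=t|t|$. From
$$f^*=q\sinh(\kappa\ell)+\operatorname{sgn}(\ell)\,q\,(\cosh(\kappa\ell)-1)\tag{3.8}$$
we see that $f^*-\frac{a\kappa}2\chi(\ell)$ has Lipschitz third derivatives. Since $\chi'(t)=2|t|$ is Lipschitz, there is a cubic polynomial $\pi_3$ such that
$$f^*(x+z)=\pi_3(z)+\frac{a\kappa}2\big\{G^2\chi(z_1)+G|z_1|\,z^\top Az\big\}+O(|z|^4),\qquad z\in\mathbb R^d.\tag{3.9}$$

Let $M=\int\Omega(z)|z_1|^3dz$. For $j\ne1$, radial symmetry gives $\int\Omega(z)|z_1|z_j^2dz=M/2$; the ratio of the two spherical means can be computed with a standard Gaussian. The polynomial $\pi_3$ is reproduced by $\Omega$. The term $\chi(z_1)$ and the off-diagonal terms integrate to zero by parity. Hence
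$$B(x)=\frac{a\kappa}4MG\,(A_{11}+\operatorname{tr}A)\,h_x^3+O(h^4).\tag{3.10}$$

*Step 3: the term $TB$.* Let $\Omega_1$ be the one-dimensional marginal of $\Omega$, and let $\varphi=\Omega_1*\chi-\chi$. The function $\varphi$ is odd. By (3.9) and the bound $|h_{x+z}-h_x|\le Ch|z|$,
$$B(x+z)=\frac{a\kappa}2G^2h_x^2\,\varphi(z_1/h_x)+O(h^3+|z|^3).$$
Also,
$$1-\frac{H(x+z)}{H(x)}=-z\cdot\nabla\log\rho(x)+\big(\kappa+\tfrac12\big)G|z_1|+O(|z|^2).$$
The term $|z_1|$ and the tangential linear terms contribute nothing, again by parity. Thus
$$TB(x)=-\frac{a\kappa}2G^2M'\,\partial_n\log\rho(x)\,h_x^3+O(h^4),\qquad M'=\int t\,\varphi(t)\Omega_1(t)\,dt.\tag{3.11}$$

*Step 4: the constants.* The Fourier transform of $\Omega_1$ is $g(\zeta)=(1+\zeta^{2\sigma})^{-1}$. We use the formula
$$|t|^3=\frac{12}\pi\int_0^\infty\big(\cos\zeta t-1+\tfrac12\zeta^2t^2\big)\zeta^{-4}d\zeta .$$
Since the second moment of $\Omega_1$ vanishes,
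$$M=\frac{12}\pi\int_0^\infty\frac{g-1}{\zeta^4}\,d\zeta=-\frac{6}{\sigma\sin\frac{3\pi}{2\sigma}}=-8c_\sigma .$$
Next, $g^2-g=\zeta g'/(2\sigma)$. The same formula and an integration by parts give $\int(\Omega_1*\Omega_1)|t|^3dt=(1+\frac3{2\sigma})M$. Symmetrizing the double integral in $M'$ now yields
$$M'=\frac12\int(\Omega_1*\Omega_1)|t|^3dt-M=-\frac M2\Big(1-\frac3{2\sigma}\Big).$$
Together with (3.7), (3.10) and (3.11), this proves (3.5). □

### 3.3. Bounds on drift error and linearized noise

Put $\Lambda=(\log m)^{2+1/\vartheta}$.

**Lemma 3.3.** *Let $1\le A\le m$. Let $F:Z\to\mathbb R$ satisfy $\|F\|\le CA$ and $P[|F|]\le C$, and let $F(\cdot,\pm1)$ have Lipschitz constants at most $Cm^3$.*

*(i) There is $t_0=O(\log m)$ such that, for $t>t_0$, the $P^{(t)}$- and $P$-integrals of each of $F$, $|F|$, $F^2$ differ by at most $m^{-2}$. In particular, $|\mathbb E\nu[F]|\le CA(\log m)/m$.*

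*(ii) For each fixed $D$ and large $m$, $\operatorname{Prob}\{|\nu[F]|>\Lambda\sqrt{A/m}\}\le m^{-D}$.*

**Proof.** Part (i) follows from (2.1), because the conditional means of the three functions have Hölder norms bounded by a power of $m$.

For (ii), choose an integer $b=O((\log m)^{1/\vartheta})$ with $\beta(b)\le m^{-D-3}$. Split the indices in $(t_0,m]$ into residue classes modulo $b$. By the independent block lemma ([17]; see [3, Lemma 3.5]), the joint law of each class is within total variation $m\beta(b)$ of the product of its marginals.

Each summand has size and variance at most $CA$. Bernstein's inequality in each class shows that, with probability at least $1-m^{-D}$,
$$|\nu[F]|\le C\sqrt{\frac{bA\log m}m}+C\,\frac{(b\log m+t_0)A}{m}.$$
For large $m$ this is at most $\Lambda\sqrt{A/m}$. □

Define the linearized noise by
$$\xi(x)=\nu[F_x],\qquad F_x=y\psi(yf_\lambda)W_x/H(x).$$

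**Lemma 3.4.** *Uniformly in $x\in X$, we have $|\mathbb E\xi(x)|\le C\epsilon^2\log m$ and $\mathbb E\xi(x)^2\le CL_m\epsilon^2$. Under (2.2), we also have $\mathbb E\xi(x)^2\ge c\epsilon^2$, and uniformly on $\Sigma$,*
$$\mathbb E\xi(x)^2=(1+o(1))\,\frac{4a^2\|\Omega\|_{L^2}^2}{\rho(x)\,mh_x^d}.$$

**Proof.** Apply Lemma 3.3(i) with $A=h^{-d}$. It bounds the mean. The first $t_0$ observations change $\xi(x)$ by $O(\epsilon^2\log m)=o(\epsilon)$, so they may be ignored.

For the remaining observations, the covariance of $F_x(z_t)$ and $F_x(z_{t+k})$ is at most $C\min\{h^{-d},h^{-2d}\beta(k)\}$ in absolute value. Its sum over $k$ is $O(h^{-d}(\log m)^{1/\vartheta})$.

Under (2.2) and for $k\ge1$, the bound improves to $C\min\{1,h^{-2d}\beta(k)\}$, because $|F_x|\le C|W_x|$. The sum is then $o(h^{-d})$, and so
$$\mathbb E\xi(x)^2=P[F_x^2]/m+o(\epsilon^2).$$
Finally, $P[F_x^2]\asymp h^{-d}$ everywhere. On $\Sigma$ it is asymptotic to $\rho(x)H(x)^{-2}h_x^{-d}\|\Omega\|_{L^2}^2$, since $\psi(0)=1$. □

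### 3.4. Bounds on sample error

Let $\delta=\epsilon^{2/(d+2)}$, so that $m(\delta h)^d=\delta^{-2}$. Partition $X$ into congruent cubes $I$ with side between $\delta h$ and $2\delta h$. Let $\mathcal G$ be the event that, for all $x$, $j$, $I$ and $y_0\in\{-1,1\}$,
$$|\xi(x)|\le2\Lambda\epsilon,\qquad \big|\nu[y\psi(yf_\lambda)\,h\partial_{x_j}W_{h,x}]\big|\le2\Lambda\epsilon,\qquad|\nu(I\times\{y_0\})|\le2\Lambda\delta|I| .$$

Lemma 3.3 gives $\operatorname{Prob}(\mathcal G^c)\le m^{-4}$. For the first two bounds, use a grid of points $x$ with mesh $m^{-3}$; the integrands are $Cm^2$-Lipschitz in $x$. For the third, enclose $1_I/|I|$ between Lipschitz functions with transition width $\delta h/m$.

Write $\|v\|_*=\|v\|+h\|\nabla v\|$. The next lemma controls the nonlinear remainder in spite of the corner of $\psi$.

**Lemma 3.5.** *On $\mathcal G$, for every $v\in C^1(X)$ and every $W$ satisfying (3.4),*
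$$\big|\nu\big[y\{\psi(y(f_\lambda+v))-\psi(yf_\lambda)\}W\big]\big|\le C\Lambda\delta\|v\|_*.$$

**Proof.** Fix a label $y$ and let $U=\psi(y(f_\lambda+v))-\psi(yf_\lambda)$. Then $\|U\|\le C\|v\|$. On $\mathcal G$, both $P$ and $P_{\mathbf z}$ give each cube mass at most $C|I|$. The contribution of this label is therefore at most
$$C\sum_I|I|\Big\{\Lambda\delta\sup_I|UW|+\operatorname{osc}_I(UW)\Big\}.$$
By (3.4), $\sum_I|I|\sup_I|W|\le C$ and $\sum_I|I|\operatorname{osc}_IW\le C\delta$. It remains to bound $\sum_I|I|\sup_I|W|\operatorname{osc}_IU$.

For fixed $r$, the function $t\mapsto\psi(t+r)-\psi(t)$ is bounded by $C|r|$ and is $C$-Lipschitz. On each half-line $\pm t>|r|$ it is $C|r|$-Lipschitz. Consequently
$$\operatorname{osc}_IU\le C\delta\|v\|_*+C\min\{\delta h,\|v\|\}\cdot1\big\{I\text{ meets }\{|f_\lambda|\le\|v\|\}\big\}.$$
The cubes counted by the indicator lie in $\{|f_\lambda|\le t\}$, where $t=\|v\|+C\delta h$.

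This set has volume at most $Cth^{d-1}$ in each cube of side $h$. That is trivial for $t\ge h$. For $t<h$, any such cube meeting the set lies within $O(h)$ of $\Sigma$. By Proposition 3.1, one partial derivative of $f_\lambda$ is bounded away from zero on it, which gives the volume bound.

By (3.4), the counted cubes thus satisfy $\sum|I|\sup_I|W|\le Ct/h$. Since $\min\{\delta h,\|v\|\}\,t/h\le C\delta\|v\|$, the lemma follows. □

**Proposition 3.2.** *On $\mathcal G$,*
$$\|f_{\mathbf z,\lambda}-f_\lambda\|_*\le C\Lambda\epsilon,\qquad\|f_{\mathbf z,\lambda}-f_\lambda-\xi\|\le m^{-c}\epsilon .$$

**Proof.** For $0\le\tau\le1$, let $f_\lambda+v$ minimize $J_{P+\tau\nu}$. Subtract the identities (3.3) for $P+\tau\nu$ and for $P$.

First take $b=h$ and differentiate in $x$. Lemmas 3.2 and 3.5 give
$$h\|\nabla v\|\le C(\|v\|+\Lambda\epsilon+\Lambda\delta\|v\|_*).$$
Since $\Lambda\delta\to0$, it follows that $\|v\|_*\le C(\|v\|+\Lambda\epsilon)$.

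Next take $b=h_x$. By (3.2), Proposition 3.1 and Lemma 3.5,
$$\|v-Tv-\tau\xi\|\le C(h^2+\|v\|)\|v\|+C\Lambda\delta\|v\|_*.$$
Therefore
$$\|v-\tau\xi\|\le C(h+\Lambda\delta+\|v\|)(\|v\|+\Lambda\epsilon).\tag{3.12}$$
As $\|\xi\|\le2\Lambda\epsilon$, this excludes $\|v\|=3\Lambda\epsilon$ for large $m$. The function $v$ is continuous in $\tau$ and vanishes at $\tau=0$, so $\|v\|<3\Lambda\epsilon$ at $\tau=1$. Both claims follow, because $h$, $\delta$ and $\epsilon$ decay like powers of $m$. □

### 3.5. Smooth kernels on the circle

We now adopt the assumptions of Theorem 2.1. The equivalent kernel may resemble a Dirichlet kernel, so (3.4) is not available.

Put $H_0=1/(4\pi a)$, which is the value of $H$ on $\Sigma$, and define
$$\lambda'=\frac{2\lambda}{H_0},\qquad N=N(\lambda'),\qquad r_k=\frac{\lambda'}{\mu_k+\lambda'},\qquad S(z)=\frac1{2\pi}\sum_k(1-r_k)e^{ikz}.$$
Since $\mu_{2k}\le\mu_k/16$ for large $k$, we have $N\asymp N(\lambda)$. Since $K\in C^\infty$, we have $N=m^{o(1)}$.

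The sequence $r_k$ is nondecreasing in $|k|$. For some fixed $k_0$,
$$r_k\le\Big(\frac{\max\{|k|,k_0\}}N\Big)^4\ \ (|k|\le N),\qquad 1-r_k\le\min\Big\{\frac12,\Big(\frac{N+1}{k}\Big)^4\Big\}\ \ (|k|>N).\tag{3.13}$$
Summation by parts gives $|S(z)|\le1/|z|$ for $|z|\le\pi$. Also $\|S\|\le CN$, and hence $\|S\|_{L^1}\le C\log N$.

Let $\|v\|_\lambda^2=\|v\|_{L^2}^2+\lambda'\|v\|_K^2$. The Cauchy–Schwarz inequality and (3.13) give
$$\|v\|\le CN^{1/2}\|v\|_\lambda,\qquad\|v\|_{C^1}\le CN^{3/2}\|v\|_\lambda.\tag{3.14}$$

We will use an elementary fact about a convex functional $J$. If $J'(g+v)v>0$ whenever $\|v\|_\lambda=r$, then the minimizer of $J$ lies within distance $r$ of $g$ in this norm.

**Proposition 3.3.** *We have $\|u\|_{C^1}\to0$. If $q<\infty$, then $\max_\Sigma|u|\le CN^{-3}$. If moreover $\ell=\gamma\ell_0$, where $\ell_0$ satisfies (2.3) and $0<\gamma\le\gamma_0(\ell_0)$, then $\max_\Sigma|u|\ge cN^{-3}$. If $q=\infty$ and $\ell$ is a trigonometric polynomial, then $\|u\|_{C^1}\le CN^{3/2}\lambda$.*

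*The first assertion is made only for $q<\infty$ and for the last case.*

**Proof.** First let $q<\infty$, and write $\ell=\gamma\ell_0$ with $0<\gamma\le1$. For the upper bounds one can take $\ell_0=\ell$. We denote by $C_0$ constants that depend only on $\ell_0$. The terms $o(\cdot)$, $O(\cdot)$ and the threshold for $m$ may depend on all fixed data, including $q$, $\gamma$ and $K$.

*Step 1: the linear residual.* Let $w=f^*-S*f^*$, and denote the zeros of $\ell$ by $\bar x_j$. By (3.8), $f^*$ is $C^1$ and piecewise smooth. At $\bar x_j$ its second and third derivatives jump by
$$A_j=2a\kappa\,\ell'|\ell'|(\bar x_j),\qquad A_j'=6a\kappa\,|\ell'|\ell''(\bar x_j).$$
Integrating by parts in its Fourier coefficients and using (3.13), we obtain, uniformly in $x$,
$$w(x)=\frac1\pi\sum_j\big\{-A_j\,p_3(x-\bar x_j)+A_j'\,p_4(x-\bar x_j)\big\}+O(N^{-4}\log N),\tag{3.15}$$
where
$$p_3(z)=\sum_{k\ge1}r_kk^{-3}\sin kz,\qquad p_4(z)=\sum_{k\ge1}r_kk^{-4}\cos kz.$$

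Since $r_k$ is nondecreasing, the sequence $r_kk^{-l}$, started from zero, has total variation at most $2l\sum_kr_kk^{-l-1}$. By (3.13) and summation by parts, for $0<|z|\le\pi$,
$$|p_3(z)|\le\frac{C_0}{N^3|z|},\qquad\|p_4\|\le\frac{C_0}{N^3},\qquad p_4(0)\ge\frac1{7N^3},\qquad p_4(z)=o(N^{-3})\ \text{ for fixed }z.\tag{3.16}$$
The lower bound holds because all terms of $p_4(0)$ are positive. The Fourier coefficients of $f^*$ are $O(|k|^{-3})$, so also $\|w\|=O(N^{-2})$ and $\|w'\|=O(N^{-1})$.

Put $E=1-H/H_0=1-2e^{-\kappa|\ell|}/(1+e^{|\ell|})$. This is a Lipschitz function of $|\ell|$ with an absolute constant, and it vanishes on $\Sigma$. Hence (3.15) and (3.16) give
$$\|Ew\|\le C_0\,a\kappa\gamma^3N^{-3}.\tag{3.17}$$

*Step 2: an energy bound.* Let $g=S*f^*=f^*-w$. Then $2\lambda\langle g,v\rangle_K=H_0\int wv$. By (3.2), for $v\in\mathcal H_K$,
$$\frac{J_P'(g+v)v}{H_0}=\lambda'\|v\|_K^2+\int\frac H{H_0}v^2+\int Ewv+O\Big(\int(w^2+v^2)|v|\Big).\tag{3.18}$$
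Here $H/H_0\ge1/C_0$. On a sphere $\|v\|_\lambda=O(N^{-3})$ we have $\|v\|=O(N^{-5/2})$ by (3.14), so the last term is $o(N^{-3})\|v\|_\lambda$.

By (3.17) and the convexity fact, the function $v=f_\lambda-g$ satisfies
$$\|v\|_\lambda\le C_0\,a\kappa\gamma^3N^{-3}.$$
Since $u=v-w$, it follows that $\|u\|=O(N^{-2})$ and $\|u'\|=O(N^{-1})$.

*Step 3: the values on $\Sigma$.* Testing (3.1) with $S(x-\cdot)$ gives $H_0(f_\lambda-S*f_\lambda)=-S*\Phi(f_\lambda)$. By (3.2),
$$u+w=S*(Ev)-S*(Ew)+O(N^{-4}\log N).$$
We evaluate this at $\bar x_i$, where $|S(z)E(\bar x_i+z)|\le C_0\gamma$. Insert (3.15) for $w$. Each resulting term is at most $C_0a\kappa\gamma^3N^{-3}$, for the following reasons.

- For $v$ and the terms $p_4$, use Step 2 and (3.16).
- For $p_3(\cdot-\bar x_j)$ with $j\ne i$, use $|E(x)|\le C_0\gamma\operatorname{dist}(x,\bar x_i)\operatorname{dist}(x,\bar x_j)$.
- For $j=i$, the product $Sp_3$ is odd and bounded by $C_0N^{-3}z^{-2}$. Only the odd part of $E(\bar x_i+z)$ contributes, and it is bounded by $C_0|\ell(\bar x_i+z)+\ell(\bar x_i-z)|\le C_0\gamma z^2$.

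Consequently
$$|u(\bar x_i)+w(\bar x_i)|\le C_0\,a\kappa\gamma^3N^{-3}.\tag{3.19}$$
Since $p_3(0)=0$, we have $w(\bar x_i)=O(N^{-3})$. This proves the upper bound.

*Step 4: the lower bound.* Because $p_3$ is odd, $\sum_{i,j}A_iA_j\,p_3(\bar x_i-\bar x_j)=0$. Hence
$$\sum_iA_iw(\bar x_i)=\frac{12a^2\kappa^2\gamma^4}\pi\,p_4(0)\sum_i\ell_0'(\bar x_i)^3\ell_0''(\bar x_i)+o(N^{-3}).$$
By (3.19), replacing $w$ with $-u$ changes the left side by at most $C_0a^2\kappa^2\gamma^5N^{-3}$. The factor $a^2\kappa^2$ is common to the main term and this error. So (2.3) and (3.16) give the lower bound for all $\gamma\le\gamma_0$, where $\gamma_0$ depends only on $\ell_0$.

Finally, let $q=\infty$ and let $f^*=\ell$ be a trigonometric polynomial. Then $\|w\|_{C^1}=O(\lambda)$. Identity (3.18) and the convexity fact give $\|v\|_\lambda=O(\lambda)$, and (3.14) completes the proof. □

**Proposition 3.4.** *In the cases covered by Proposition 3.3, there is a random variable $D_m\ge0$ with $\mathbb ED_m^2\le C/m$ such that $\|f_{\mathbf z,\lambda}-f_\lambda\|_{C^1}\le CN^3D_m$ whenever $N^3D_m\le c$.*

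**Proof.** Put
$$D_m^2=\sum_{y_0=\pm1}\ \sum_{k\in\mathbb Z}\frac{|\nu[1_{\{y=y_0\}}e^{ikx}]|^2}{1+k^2}.$$
Each Fourier coefficient has variance at most $C/m$, since $\sum_k\beta(k)<\infty$. By (2.1), its mean is at most
$$\frac Cm\sum_t\min\{1,(1+|k|)\omega^t\}\le \frac{C\log(2+|k|)}m$$
in absolute value. Thus $\mathbb ED_m^2\le C/m$.

By the Cauchy–Schwarz inequality, $|\nu[F]|\le CD_m(\|F\|+\operatorname{Lip}F)$. Hence, for $\|v\|_{C^1}\le1$, Lemma 3.2 and (3.14) give
$$J_{P_{\mathbf z}}'(f_\lambda+v)v=J_P'(f_\lambda+v)v-\nu[y\psi(y(f_\lambda+v))v]\ge c\|v\|_\lambda^2-CN^{3/2}D_m\|v\|_\lambda .$$
Apply the convexity fact on a sphere whose radius is a large multiple of $N^{3/2}D_m$. By (3.14), this sphere lies in $\{\|v\|_{C^1}\le CN^3D_m\}$, and so in the unit ball of $C^1$ when $N^3D_m$ is small. □

## 4. Proofs of main results

We treat the Sobolev kernels first.

**Proof of Theorem 2.2.** (i) For $\alpha<2\sigma/(d+2)$ we have $\Lambda\epsilon/h\to0$. Propositions 3.1 and 3.2 show that $\|f_{\mathbf z,\lambda}-f^*\|_{C^1}\to0$ uniformly on $\mathcal G$. They also show that, on this event,
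$$f_{\mathbf z,\lambda}=u+\xi+O(m^{-c}\epsilon)\quad\text{on }\Sigma.$$
The event $\mathcal G^c$ has probability at most $m^{-4}$, and always $\|\xi\|\le Cm$. It therefore contributes $O(m^{-2})$ to the expectations below. By Lemma 3.4, $u\,\mathbb E\xi=o(\epsilon^2)$. Lemma 3.1 now yields
$$e_m=\frac{1+o(1)}{4a^2}\int_\Sigma\frac{\rho}{|\nabla\ell|}\big(u^2+\mathbb E\xi^2\big)\,dS+o(\epsilon^2).\tag{4.1}$$
Inserting (3.5), Lemma 3.4 and $h_x=h\rho(x)^{-1/(2\sigma)}$ gives (2.5).

(ii) Now $\mathsf B>0$, so (2.5) gives the stated exponent for $\alpha<2\sigma/(d+2)$.

Let $2\sigma/(d+2)\le\alpha<2\sigma/d$. Then $h\le C\epsilon$, and so $\|u\|\le Ch\epsilon$. On $\mathcal G$ we have, throughout $X$,
$$f_{\mathbf z,\lambda}=f^*+\xi+O(m^{-c}\epsilon).$$
The classifier can then differ from $f_c$ only where $|f^*|\le3\Lambda\epsilon$. Hence $e_m\le C\Lambda^2\epsilon^2$.

For the lower bound, fix $x$ and put $\tilde\xi=\xi(x)1_{\mathcal G}$. By Lemma 3.4,
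$$|\tilde\xi|\le2\Lambda\epsilon,\qquad \mathbb E\tilde\xi^2\ge c\epsilon^2,\qquad|\mathbb E\tilde\xi|\le C\epsilon^2\log m .$$
Thus the positive and negative parts of $\tilde\xi$ both have mean at least $2c_1\epsilon/\Lambda$, for some $c_1>0$. It follows that each of the events $\{\pm\tilde\xi\ge c_1\epsilon/\Lambda\}$ has probability at least $c\Lambda^{-2}$.

So at every point with $0<|f^*(x)|\le c_1\epsilon/(2\Lambda)$, the classifier differs from $f_c$ with probability at least $c\Lambda^{-2}$. Integrating $|2\eta-1|\rho$ over this strip gives $e_m\ge c\Lambda^{-4}\epsilon^2$. Hence $e_m=m^{-1+\alpha d/(2\sigma)+o(1)}$, as required.

The exponent is largest when $3\alpha/\sigma=1-\alpha d/(2\sigma)$, that is, at $\alpha=2\sigma/(6+d)$. This value lies in the range of (i). Minimizing (2.5) over $\lambda_0$ gives (2.6). □

**Proof of Theorem 2.3.** The derivation of (4.1) used neither (2.2) nor $q<\infty$. Lemma 3.4 gives $\mathbb E\xi^2\le CL_m\epsilon^2$. By Proposition 3.1, on $\Sigma$ we have $|u|\le Ch^3$ for finite $q$, and $|u|\le Ch^{2\sigma}$ for $q=\infty$. □

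**Proof of Theorem 2.1.** Fix a small constant $c>0$. By Proposition 3.4 and Markov's inequality, the event $\{N^3D_m>c\}$ has probability at most $CN^6/m$.

Outside this event $f_{\mathbf z,\lambda}$ is close to $f^*$ in $C^1$. By Lemma 3.1, the excess misclassification error is then comparable to $\sum_{x\in\Sigma}f_{\mathbf z,\lambda}(x)^2$. Hence
$$c\max_\Sigma u^2-\frac{CN^6}m\le e_m\le C\max_\Sigma u^2+\frac{CN^6}m .$$
Since $N\asymp N(\lambda)=m^{o(1)}$, all four assertions follow from Proposition 3.3. □
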